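# Exact On-Policy Sample Reuse for Proximal Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample reuse in policy optimization is usually paid for with stale data. We ask how many fresh episodes each update requires if the batch must instead remain exactly on-policy, in an unknown environment with no resets to intermediate states. For episodes of length $H$ and probability ratios in the clipping range $[1-\epsilon,1+\epsilon]$, it is enough to replace a fraction

$$\kappa_H(\epsilon)=\operatorname{TV}\Big(\operatorname{Bin}\big(H,\tfrac12\big),\operatorname{Bin}\big(H,\tfrac{1+\epsilon}{2}\big)\Big)\le \epsilon\sqrt{H/2}$$

of the batch. This fraction is exactly optimal over any number of updates, even against procedures that have unlimited memory and know all future policies. Importance weights, resets, and a constant amount of bias can improve it by at most a constant factor. The same cost supports a policy improvement guarantee for policies chosen from the reused data. At equal risk, the policy weights of Generalized Proximal Policy Optimization save less than a factor of $9/4$ in samples, while our saving is unbounded as $\epsilon\to0$.

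## 1 Introduction

The guarantees behind Proximal Policy Optimization (PPO) [15] involve expectations under the current policy. The algorithm therefore collects a whole new batch after every update, however small the update was. Cautious learning is expensive as a result: halving the step size doubles the data needed to move the policy a given distance.

Queeney, Paschalidis, and Cassandras [13] addressed this problem with Generalized PPO (GePPO), which mixes data from several recent policies. Their policy improvement bound charges for the age of the data, and they offset this charge by narrowing the clipping range. The trade is favorable, but its benefit is bounded by a constant.

The data in GePPO become stale because episodes are collected by the current policy and discarded according to age. Suppose that we may choose which episodes to discard and how to collect their replacements. *Can the batch then stay exactly on-policy, and how many fresh episodes does this take?* The obstacle is that the episodes missing from the batch are those that the new policy favors as a whole. An agent must choose each action before it knows how the episode will continue, so in general it cannot target exactly these episodes.

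We show that the clipping range is the right condition for overcoming this obstacle. Our main contributions are the following:

1. We find the smallest number of fresh episodes that converts an on-policy batch for one policy into an on-policy batch for another, in every finite MDP.
2. We give a simple model-free algorithm that handles any clipped update by replacing a fraction $\kappa_H(\epsilon)$ of the batch. A variant with the same cost gives policy improvement guarantees when the updates depend on the reused data.
3. We prove that the minimax cost of $K$ clipped updates with batch size $N$ is exactly $N(1+K\kappa_H(\epsilon))$ episodes. We also show that its order cannot be improved by weighting episodes or by using a generative model.

## 2 Related work

**Sample reuse with policy improvement guarantees.** The closest work is GePPO [13] and its extension to other trust region methods [14]. Montenegro et al. [10] derived improvement bounds for PPO with multiple importance weighting, which also contain staleness penalties. Trajectory reuse accelerates policy gradient methods when importance weights have bounded variance [9]. These methods reweight data collected by the iterates themselves. We are not aware of an earlier characterization of the fresh data required per update.

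**Correcting a batch with new data.** Zhong et al. [20] and Corrado and Hanna [2] adapt the behavior policy so that the combined data approach the on-policy distribution. Their methods do not produce exact batches. Tucker and Joachims [18] choose additional bandit data to minimize variance.

Our keep-or-replace step is maximal coupling, known in evolution strategies as importance mixing [12, 17]. There, replacements can be screened before they are evaluated. In a stochastic MDP, screening an episode requires running it, and this costs a full batch on average. SPEC-RL [7] reuses prefixes of language model rollouts, which requires restarting from intermediate states.

**Tools from other fields.** Our two-coin representation adapts the reduction to randomized response in differential privacy [4, 19]. The decomposition behind the upper bound in Theorem 1 is a form of the coupling theorem for random systems of Lanzenberger and Maurer [5]. Section 6 uses Poisson representations of sampling [6, 8] to obtain the fixed randomness that PEGASUS [11] obtains from a simulator. Our exact lower bound evaluates a Shtarkov sum [16]. What is new here is the sample reuse problem, its algorithms, and the matching lower bounds.

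## 3 Preliminaries

**Reinforcement learning framework.** We work with a Markov Decision Process (MDP) $(\mathcal S,\mathcal A,p,r,\rho_0,\gamma)$ with finite state and action sets. We write $J(\pi)$ for the discounted return, $Q^\pi$ and $A^\pi$ for the action value and advantage functions, and $d^\pi$ for the normalized discounted visitation distribution.

An *episode* is a sequence $\tau=(s_0,a_0,\ldots,s_{H-1},a_{H-1})$, recorded with its rewards. For a prefix $h$ of an episode, let $p(h)$ be the product of its initial and transition probabilities, and let $\pi(h)$ be the product of its action probabilities. Episodes of $\pi$ have law

$$P^\pi(\tau)=p(\tau)\pi(\tau).$$

The agent can evaluate $\pi(\tau)$ but not $p(\tau)$. Target policies are stationary, while behavior policies may use the history and private randomness. An *on-policy batch* for $\pi$ consists of $N$ independent episodes with law $P^\pi$.

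**Policy improvement lower bound.** We use the following result.

**Lemma 1** (Achiam et al. [1]). *If $\pi(\cdot\mid s)$ is supported within the support of $\pi_k(\cdot\mid s)$ for all $s$, then*

$$J(\pi)-J(\pi_k)\ge \frac{1}{1-\gamma}\mathbb E_{(s,a)\sim d^{\pi_k}}\Big[\frac{\pi(a\mid s)}{\pi_k(a\mid s)}A^{\pi_k}(s,a)\Big]-\frac{2\gamma C^{\pi,\pi_k}}{(1-\gamma)^2}\mathbb E_{s\sim d^{\pi_k}}\big[\operatorname{TV}(\pi,\pi_k)(s)\big],$$

*where $C^{\pi,\pi_k}=\max_s|\mathbb E_{a\sim\pi(\cdot\mid s)}A^{\pi_k}(s,a)|$ and $\operatorname{TV}(\pi,\pi_k)(s)$ is the total variation distance between the action distributions at $s$.*

The two terms are called the surrogate objective and the penalty. PPO controls the penalty by discouraging probability ratios outside $[1-\epsilon,1+\epsilon]$. We treat this range as a constraint, with $0<\epsilon<1$.

**Definition 1** (Clipped update). *A policy $\pi'$ is an $\epsilon$-clipped update of $\pi$ if $|\pi'(a\mid s)-\pi(a\mid s)|\le\epsilon\,\pi(a\mid s)$ for all $s,a$.*

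The penalty of a clipped update is at most $\gamma\epsilon C^{\pi',\pi}/(1-\gamma)^2$.

**Generalized PPO.** GePPO collects $n$ samples per update and gives probability weight $\nu_i$ to the data from $\pi_{k-i}$. Its effective sample size is $n/\sum_i\nu_i^2$. To match the penalty of PPO with parameter $\epsilon$, it uses the clipping parameter $\epsilon/\mathbb E_{i\sim\nu}[i+1]$ [13].

## 4 Cost of an on-policy batch

We begin with one update from $\pi$ to $\pi'$. Until Section 6, the policies are fixed independently of the data.

A *refresh procedure* receives an on-policy batch for $\pi$ and runs fresh episodes in any adaptive manner. It then selects an on-policy batch for $\pi'$ from the episodes it holds, using each at most once.

Call a prefix *feasible* if $p(h)>0$. For prefixes $h$ that end in a state, define

$$v(\tau)=(\pi'(\tau)-\pi(\tau))_+,\qquad v(h)=\sum_a v(h,a),\qquad v(h,a)=\max_{s'}v(h,a,s'). \tag{1}$$

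The first rule applies to complete episodes, and the last to incomplete ones. Set $c(\pi,\pi')=\max_{s_0}v(s_0)$. All maxima are over feasible prefixes.

**Theorem 1** (Cost of one update). *The smallest expected number of fresh episodes used by a refresh procedure is $Nc(\pi,\pi')$, even if the procedure knows the MDP. It is attained using only the supports of $p$ and $\rho_0$. Moreover,*

$$c(\pi,\pi')=\max_q\operatorname{TV}(P_q^\pi,P_q^{\pi'}), \tag{2}$$

*where $q$ ranges over history-dependent environments that generate only feasible prefixes, and $P_q^\pi$ is the episode law in $q$.*

*Proof.* Expected visit counts dominate the recursion (1), and a behavior policy can be built to match its value. See Appendix A.1. ∎

The cost does not depend on the values of the positive transition probabilities. Taking the maxima in (1) over all states gives a procedure that needs no knowledge of the environment and is optimal in every MDP with full support.

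Theorem 1 also separates trust regions that give similar penalties in Lemma 1.

**Corollary 1.**

1. *Under the constraint $\mathbb E_{s\sim d^\pi}[\operatorname{TV}(\pi',\pi)(s)]\le\epsilon/2$, the cost $c(\pi,\pi')$ can equal $1$.*
2. *Under the constraint $\max_s\operatorname{TV}(\pi',\pi)(s)\le\epsilon/2$, the largest possible cost is $1-(1-\epsilon/2)^H$.*
3. *Under the constraint $\max_s\operatorname{KL}(\pi\Vert\pi')(s)\le\delta$, the cost is at most $\sqrt{H\delta/2}$.*

*Proof.* See Appendix A.2. ∎

In [13], clipping is interpreted as a way to enforce the first constraint. That constraint alone guarantees no saving, and its per-state version costs about $\epsilon H/2$. The clipping range itself does much better.

## 5 Clipping mechanism

**Connection to coin tossing.** Given $\pi$ and $\pi'$, define

$$\pi^{\pm}=\pi\pm\frac{\pi'-\pi}{\epsilon}.$$

**Lemma 2.** *Both $\pi^+$ and $\pi^-$ are policies if and only if $\pi'$ is an $\epsilon$-clipped update of $\pi$. In that case,*

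$$\pi=\tfrac12\pi^++\tfrac12\pi^-,\qquad \pi'=\tfrac{1+\epsilon}{2}\pi^++\tfrac{1-\epsilon}{2}\pi^-.$$

*Proof.* Both functions sum to one over actions, and their nonnegativity is Definition 1. The identities follow by substitution. ∎

Thus $\pi$ tosses a fair coin at each step to choose between $\pi^+$ and $\pi^-$, and $\pi'$ tosses a biased one. Neither coin depends on the state. All $H$ coins can therefore be tossed before the episode starts, which removes the obstacle described in the introduction.

For $\xi\in\{-1,+1\}^H$, the likelihood ratio of the biased coins to the fair coins is

$$W(\xi)=\prod_{t=0}^{H-1}(1+\epsilon\xi_t).$$

It depends only on the number of positive coins. With expectations taken over fair coins, we have

$$\kappa_H(\epsilon)=\mathbb E(W-1)_+=\mathbb E(1-W)_+.$$

We abbreviate this quantity to $\kappa$ when $H$ and $\epsilon$ are clear.

**Definition 2** (Residual policy). *The residual policy $\mu$ draws $\xi$ with probability $2^{-H}(W(\xi)-1)_+/\kappa$ and then follows $\pi^{\xi_t}$ at step $t$.*

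> **Algorithm 1: Exact refresh**
>
> **Input:** an on-policy batch for $\pi$; an $\epsilon$-clipped update $\pi'$.
>
> For each episode $\tau$ in the batch, independently:
>
> 1. Draw independent signs with $\Pr(\xi_t=+1)=\pi^+(a_t\mid s_t)/(2\pi(a_t\mid s_t))$.
> 2. Keep $\tau$ with probability $\min\{1,W(\xi)\}$.
> 3. Otherwise, replace $\tau$ by one fresh episode of the residual policy.

**Theorem 2.** *In every MDP, Algorithm 1 returns an on-policy batch for $\pi'$. The number of fresh episodes has law $\operatorname{Bin}(N,\kappa)$. Moreover, $\kappa P^\mu(E)\le P^{\pi'}(E)$ for every set $E$ of episodes.*

*Proof.* Step 1 draws the coins from their posterior, and Steps 2 and 3 maximally couple the two coin sequences. See Appendix A.3. ∎

The last statement concerns safety. For any kind of undesirable episode, Algorithm 1 runs no more of them in expectation than collecting a new batch with $\pi'$ would.

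**Size of the replaced fraction.** Let $\Phi$ be the standard normal distribution function.

**Lemma 3.** *We have $\kappa_H(\epsilon)\le\min\{1,\epsilon\sqrt{H/2}\}$ and $\kappa_{s+t}(\epsilon)\le\kappa_s(\epsilon)+\kappa_t(\epsilon)$. If $H\to\infty$ and $\epsilon\sqrt H\to x\in(0,\infty)$, then $\kappa_H(\epsilon)\to2\Phi(x/2)-1$.*

*Proof.* See Appendix A.4. ∎

The quantity $\mathbb E(W-1)_+$ is also the price of an at-the-money call option in the binomial model [3], and its limit is the Black–Scholes price.

**Other policy classes and horizons.** The proof of Theorem 2 applies to general state and action spaces, with densities in place of probabilities.

Gaussian policies have unbounded ratios but admit the same construction. Suppose that $\pi$ and $\pi'$ have covariance $\Sigma$ and means $\bar a(s)$ and $\bar a(s)+\Delta(s)$, with $\Delta^\top\Sigma^{-1}\Delta\le\sigma^2$ at every state. Write

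$$a=\bar a(s)+z\Delta(s)/\sigma+\zeta,\qquad \zeta\sim\mathcal N(0,\Sigma-\Delta\Delta^\top/\sigma^2).$$

An independent $z\sim\mathcal N(0,1)$ gives $\pi$, and $z\sim\mathcal N(\sigma,1)$ gives $\pi'$. Using $z_0,\ldots,z_{H-1}$ in place of the coins replaces a fraction $2\Phi(\sigma\sqrt H/2)-1$ of the batch.

In an infinite-horizon task, the agent can draw each episode length $T\ge1$ from a geometric distribution with mean $1/(1-\gamma)$. The last state-action pair then has law $d^\pi$. Applying Algorithm 1 at each length replaces a fraction $\mathbb E\kappa_T(\epsilon)\le\epsilon/\sqrt{2(1-\gamma)}$, by Jensen's inequality.

## 6 Algorithm

During learning, $\pi_{k+1}$ is computed from the data that we wish to reuse. The old batch then need not be on-policy conditional on the policies, a known source of bias [9]. We handle this dependence by assigning one batch to *every* policy before learning starts and revealing only the batches that are needed.

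Let $\mathcal X$ be a Poisson process of labeled episodes $(\tau,u)$, with $u\in(0,1]$ and intensity $Np(\tau)\,du$. Define the multiset

$$D(\pi)=\{\tau:(\tau,u)\in\mathcal X,\ u\le\pi(\tau)\}.$$

For each fixed $\pi$, it consists of a $\operatorname{Poisson}(N)$ number of independent episodes with law $P^\pi$. Algorithm 2 simulates access to these batches without knowing $p$.

> **Algorithm 2: Policy optimization with exact sample reuse**
>
> **Input:** initial policy $\pi_0$; mean batch size $N$; clipping parameter $\epsilon$.
>
> Run $\operatorname{Poisson}(N)$ episodes of $\pi_0$. Archive each with a label $u$ uniform on $(0,\pi_0(\tau)]$.
>
> For $k=0,1,2,\ldots$, with $m_k(\tau)=\max_{j\le k}\pi_j(\tau)$:
>
> 1. Let $D_k$ be the archived episodes with $u\le\pi_k(\tau)$.
> 2. Choose an $\epsilon$-clipped update $\pi_{k+1}$ by any rule, using $D_0,\ldots,D_k$ and private randomness.
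> 3. Run $\operatorname{Poisson}(N\kappa)$ episodes of the residual policy $\mu_k$ for $(\pi_k,\pi_{k+1})$.
> 4. Give each a label $u$ uniform on $(m_k(\tau),\,m_k(\tau)+\kappa\mu_k(\tau)]$. Archive it if $u\le\pi_{k+1}(\tau)$.

Here $\mu_k(\tau)$ is the product of action probabilities averaged over the coins, so that

$$\kappa\mu_k(\tau)=\pi_k(\tau)\,\mathbb E[(W-1)_+\mid\tau]. \tag{3}$$

The expectation is over the signs in Step 1 of Algorithm 1. It takes $O(H^2)$ operations to compute, since only the number of positive signs matters.

**Theorem 3.** *The sequence $(\pi_k,D_k)_{k\ge0}$ has the same law as if $\mathcal X$ were drawn once and the same update rule received $D(\pi_k)$ at iteration $k$. The first $K$ updates use $N(1+K\kappa)$ episodes in expectation, including the initial batch.*

*Proof.* See Appendix A.5. ∎

Adaptivity now enters only through the choice among fixed batches, which a union bound controls. Define the empirical surrogate objective

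$$\widehat L_k=\frac1N\sum_{\tau\in D_k}\sum_{t=0}^{H-1}\gamma^t\Big(\frac{\pi_{k+1}(a_t\mid s_t)}{\pi_k(a_t\mid s_t)}-1\Big)A^{\pi_k}(s_t,a_t).$$

**Corollary 2** (Policy improvement with exact reuse). *Suppose that the task reaches an absorbing zero-reward state after $H$ steps. Suppose that all iterates lie in a finite class $\Pi$ whose advantages are bounded in absolute value by $A_{\max}$. Let $\delta\in(0,1)$ and $N\ge\log(|\Pi|^2/\delta)$. With probability at least $1-\delta$, simultaneously for all $k$,*

$$J(\pi_{k+1})-J(\pi_k)\ge\widehat L_k-\frac{\gamma\epsilon C^{\pi_{k+1},\pi_k}}{(1-\gamma)^2}-\frac{2\epsilon A_{\max}}{1-\gamma}\sqrt{\frac{\log(|\Pi|^2/\delta)}{N}}.$$

*Proof.* See Appendix A.6. ∎

The penalty is the on-policy penalty. The bound depends on neither the age of the episodes nor the number of times they have been reused.

## 7 Sample efficiency analysis

**Comparison with policy weights.** Following [13], we hold the worst-case penalty and the effective sample size fixed, and measure progress by the accumulated clipping parameter. The following inequality limits every choice of weights in GePPO.

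**Lemma 4.** *Every finitely supported distribution $\nu$ on $\{0,1,\ldots\}$ satisfies $\mathbb E_{i\sim\nu}[i+1]\sum_i\nu_i^2>4/9$.*

*Proof.* See Appendix A.7. ∎

| Method | Clipping parameter | Fresh episodes per update | Fresh episodes per $\epsilon$ of progress |
|---|---|---|---|
| PPO | $\epsilon$ | $N$ | $N$ |
| GePPO | $\epsilon/\mathbb E_\nu[i+1]$ | at least $N\sum_i\nu_i^2$ | more than $4N/9$ |
| Exact reuse | $\epsilon$ | $\kappa N$ | at most $N\epsilon\sqrt{H/2}$ |

For example, $H=200$ and $\epsilon=0.01$ give $\kappa\approx0.056$, a saving of about a factor of 18. The penalty bound $\gamma\epsilon C^{\pi',\pi}/(1-\gamma)^2$ improves on the trivial error bound $2C^{\pi',\pi}/(1-\gamma)$ only when $\epsilon<2(1-\gamma)/\gamma$. In that regime, with $H$ of order $1/(1-\gamma)$, the saving is $\Omega(\sqrt H)$.

Small steps also become free. Accumulating $\Lambda=K\epsilon$ costs at most $N(1+\Lambda\sqrt{H/2})$ episodes for every $\epsilon$. Since $C^{\pi_{k+1},\pi_k}\le\epsilon A_{\max}$, the total penalty is at most $\gamma\Lambda\epsilon A_{\max}/(1-\gamma)^2$, which vanishes with $\epsilon$.

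**Optimality over many updates.** Theorem 1 leaves open whether older data, foresight, or synthetic episodes could lower the cost. We rule this out on a sequence of policies that the clipped update itself produces.

**Definition 3** (Median path). *Fix $K,L\ge1$, and let $\mathcal A=\{0,\ldots,K\}$. The state at time $t<H$ is $(\ell,a_0,\ldots,a_{t-1})$, where $\ell$ is drawn uniformly from $\{1,\ldots,L\}$ at the start. The task ends after $H$ steps. Rewards are $r(s,a)=a+U(s,a)$ with $0\le U(s,a)\le1/(2H)$.*

*The policies ignore the state. For $k=0,\ldots,K-1$, they satisfy*

$$\pi_0(a>k)=\tfrac12(1+\epsilon)^{-k},\qquad \pi_{k+1}(a)=\begin{cases}(1+\epsilon)\pi_k(a),&a>k,\\(1-\epsilon)\pi_k(a),&a\le k.\end{cases}$$

Lemma 5 in the Appendix shows that, for every $U$, each $\pi_{k+1}$ maximizes the surrogate objective among the $\epsilon$-clipped updates of $\pi_k$.

**Theorem 4** (Exact lower bound). *Consider any procedure that knows the dynamics and all of $\pi_0,\ldots,\pi_K$ in Definition 3, but not $U$. Suppose that, for every $U$, it outputs an on-policy batch for each $\pi_k$, of size $N$ or $\operatorname{Poisson}(N)$. The outputs may be constructed in any way. Let $L>N$.*

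1. *If it interacts through episodes, then for some $U$ it runs at least $(1-N/L)\,N(1+K\kappa)$ episodes in expectation.*
2. *If it may query arbitrary state-action pairs, then for some $U$ it makes at least $\frac H2(1-N/L)\,N(1+K\kappa)$ queries in expectation.*

*Proof.* Along the median path, the probability of every episode first rises and then falls. An episode that has left the batch is therefore of no later use. See Appendix A.8. ∎

Letting $L\to\infty$ shows that **the minimax cost of $K$ clipped updates is exactly $N(1+K\kappa_H(\epsilon))$ episodes**. Algorithm 1 attains it online while storing a single batch. A generative model saves at most a factor of two in transitions.

**Weighted and biased reuse.** Exactness might appear to be the source of this cost. We next allow arbitrary episode weights and constant bias, and measure effective sample size as in [13].

**Theorem 5** (Lower bound for weighted reuse). *In the setting of Definition 3, suppose that a procedure runs episodes $\tau_1,\ldots,\tau_n$ and assigns them real weights $w_{k,i}$ for each $k=0,\ldots,K$. The number of episodes, behavior policies, and weights may all be adaptive. Suppose that, for every $k$ and every set $E$ of episodes,*

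$$\Big|\mathbb E\sum_iw_{k,i}\mathbf 1\{\tau_i\in E\}-P^{\pi_k}(E)\Big|\le\frac14,\qquad \mathbb E\sum_iw_{k,i}^2\le\frac1N.$$

*Then $\mathbb En\ge(K+1)N\min\{1,\epsilon\sqrt H\}/144$.*

*Proof.* See Appendix A.9. ∎

Trajectory importance weights may attain the same order as Algorithm 1, but they cannot improve it. Applying Theorem 5 to Algorithm 1 and letting $K\to\infty$ also shows that $\kappa_H(\epsilon)=\Theta(\min\{1,\epsilon\sqrt H\})$.

Finally, exact reuse at this cost requires a behavior policy other than the current iterate.

**Theorem 6.** *In the setting of Definition 3, suppose that iteration $k$ collects episodes only with $\pi_k$. Suppose that its on-policy batch is selected, without repetition, from the episodes collected so far. Then the expected total number of episodes is at least $N\big(1+K(1-(1+\epsilon)^{-H})\big)$.*

*Proof.* See Appendix A.10. ∎

For small $\epsilon$, this is about $N\epsilon H$ episodes per update, compared with at most $N\epsilon\sqrt{H/2}$ for the residual policy.

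## 8 Conclusion

Sample reuse does not have to make a batch stale. The clipping range lets us write consecutive policies as two coins choosing between the same pair of policies. The cost of staying on-policy is the total variation distance between the resulting coin sequences, and no procedure does better in the worst case.

The results have several limitations. The ratio constraint must hold at every state, whereas practical PPO enforces it only approximately. Corollary 1 shows that an average constraint cannot replace it. The saving is substantial only when $\epsilon\sqrt H$ is small, which excludes the experimental settings of [13]. Corollary 2 assumes exact advantages and a finite policy class, and Algorithm 2 stores past policies. We have not run experiments. Whether many small updates with exact reuse outperform a few large ones in deep reinforcement learning remains an empirical question.

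# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Write $c=c(\pi,\pi')$. All prefixes below are feasible.

**Lower bound.** Let $\bar n<\infty$ be the expected number of fresh episodes. Let $n(h)$ be the expected number that pass through $h$, and put $y(h)=n(h)/p(h)$.

The decision to start an episode precedes its initial state, and each action precedes the next state. Hence, even if episodes may be abandoned,

$$y(s_0)\le\bar n,\qquad \sum_ay(h,a)\le y(h),\qquad y(h,a,s')\le y(h,a).$$

In expectation, the output contains $NP^{\pi'}(\tau)$ copies of $\tau$ and the input contains $NP^\pi(\tau)$. Each episode is used at most once, so

$$n(\tau)\ge N\big(P^{\pi'}(\tau)-P^\pi(\tau)\big)_+.$$

Equivalently, $y(\tau)\ge Nv(\tau)$. Backward induction with (1) gives $y(h)\ge Nv(h)$ for every prefix. Therefore $\bar n\ge Nc$.

**Upper bound.** Backward induction gives $v(h)\le\pi'(h)$ for every prefix, so $c\le1$. We construct $x$ with $v\le x\le\pi'$, starting from $x(s_0)=c$. Given $x(h)$, we have

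$$\sum_av(h,a)\le x(h)\le\sum_a\pi'(h,a).$$

We can therefore choose $x(h,a)\in[v(h,a),\pi'(h,a)]$ with sum $x(h)$. Setting $x(h,a,s')=x(h,a)$ preserves both inequalities.

Let $\mu(a\mid h)=x(h,a)/x(h)$, with an arbitrary choice when $x(h)=0$. Then $c\mu(\tau)=x(\tau)$. Since $v\le x\le\pi'$, we also have

$$0\le\pi'(\tau)-x(\tau)\le\pi(\tau).$$

Independently keep each input episode with probability $(\pi'(\tau)-x(\tau))/\pi(\tau)$. Otherwise, replace it by an episode of $\mu$. The probability of keeping an episode is

$$\sum_\tau p(\tau)\big(\pi'(\tau)-c\mu(\tau)\big)=1-c.$$

Each output has law $p(\tau)(\pi'(\tau)-x(\tau))+cp(\tau)\mu(\tau)=P^{\pi'}(\tau)$, and the outputs are independent. The expected cost is $Nc$.

**Formula (2).** For any environment $q$,

$$\operatorname{TV}(P_q^\pi,P_q^{\pi'})=\sum_\tau q(\tau)v(\tau).$$

The recursion (1) is the dynamic program that maximizes this sum over $q$. ∎

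### A.2 Proof of Corollary 1

For the first statement, take two absorbing states, one of which has initial probability $\epsilon/2$. Let the policies choose different deterministic actions at that state and agree at the other. The constraint holds, and starting at that state in (2) gives $c=1$.

For the second, fix $q$. While two episodes agree, couple their actions maximally and give them the same transitions. They agree throughout with probability at least $(1-\epsilon/2)^H$. Equality holds in a one-state MDP in which $\pi$ is deterministic and $\pi'$ takes another action with probability $\epsilon/2$.

For the third, the chain rule gives $\operatorname{KL}(P_q^\pi\Vert P_q^{\pi'})\le H\delta$ for every $q$. Apply Pinsker's inequality and (2). ∎

### A.3 Proof of Theorem 2

Let $P^\xi(\tau)=p(\tau)\prod_t\pi^{\xi_t}(a_t\mid s_t)$. Expanding the products with Lemma 2 gives

$$P^\pi=\sum_\xi2^{-H}P^\xi,\qquad P^{\pi'}=\sum_\xi2^{-H}W(\xi)P^\xi,\qquad \kappa P^\mu=\sum_\xi2^{-H}(W(\xi)-1)_+P^\xi. \tag{4}$$

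After Step 1, the joint probability of $(\tau,\xi)$ is

$$P^\pi(\tau)\prod_t\frac{\pi^{\xi_t}(a_t\mid s_t)}{2\pi(a_t\mid s_t)}=2^{-H}P^\xi(\tau).$$

In particular, $\xi$ is uniform, so the replacement probability is $\mathbb E(1-W)_+=\kappa$. Each output has law

$$\sum_\xi2^{-H}\min\{1,W(\xi)\}P^\xi+\kappa P^\mu=\sum_\xi2^{-H}W(\xi)P^\xi=P^{\pi'}.$$

The $N$ positions are processed independently, which proves the first two statements. The third follows from (4) and $(W-1)_+\le W$. ∎

### A.4 Proof of Lemma 3

The KL divergence of one biased coin from a fair coin is at most their $\chi^2$ divergence, which is $\epsilon^2$. The chain rule and Pinsker's inequality give the first bound. The second is subadditivity of total variation distance over product measures.

For the limit, write

$$\log W=\epsilon\sum_t\xi_t-H\epsilon^2/2+O(H\epsilon^3).$$

This converges in law to $Y\sim\mathcal N(-x^2/2,x^2)$. The function $y\mapsto(1-e^y)_+$ is bounded and continuous, so

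$$\kappa\to\mathbb E(1-e^Y)_+=\Phi(x/2)-\Phi(-x/2).\qquad∎$$

### A.5 Proof of Theorem 3

Condition on the private randomness of the update rule. Let $G_k=\{(\tau,u):u\le m_k(\tau)\}$. We compare the archive of Algorithm 2 with the restriction of $\mathcal X$ to $G_k$ in the ideal process. Initially, both are Poisson processes on $G_0$ with intensity $Np(\tau)\,du$.

**The algorithm.** Condition on everything up to the choice of $\pi_{k+1}$. The labeled fresh episodes form a Poisson process with intensity

$$N\kappa p(\tau)\mu_k(\tau)\,\frac{du}{\kappa\mu_k(\tau)}=Np(\tau)\,du$$

on the region $m_k(\tau)<u\le m_k(\tau)+\kappa\mu_k(\tau)$. By (4),

$$\kappa\mu_k(\tau)\ge(\pi_{k+1}(\tau)-\pi_k(\tau))_+\ge(\pi_{k+1}(\tau)-m_k(\tau))_+.$$

This region therefore contains $G_{k+1}\setminus G_k$, and Step 4 archives exactly the points in that set. They form a Poisson process on $G_{k+1}\setminus G_k$ with intensity $Np(\tau)\,du$.

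**The ideal process.** Batches take countably many values, so the sequence $(\pi_0,\ldots,\pi_{k+1})$ does too. Fix one possible value, and let $\bar G_k$ be its deterministic region. By induction over the updates, the event that this value occurs is determined by the restriction of $\mathcal X$ to $\bar G_k$.

Restrictions of a Poisson process to disjoint deterministic regions are independent. Hence, conditional on the policies and the points in $G_k$, the points in $G_{k+1}\setminus G_k$ form a Poisson process with intensity $Np(\tau)\,du$.

The two processes have the same initial law and the same conditional law at every step, so their laws agree. The expected cost is $N$ initially and $N\kappa$ per update. ∎

### A.6 Proof of Corollary 2

By Theorem 3, we may take $D_k=D(\pi_k)$. Fix $\pi,\pi'\in\Pi$ such that $\pi'$ is an $\epsilon$-clipped update of $\pi$, and let

$$f(\tau)=\sum_{t=0}^{H-1}\gamma^t\Big(\frac{\pi'(a_t\mid s_t)}{\pi(a_t\mid s_t)}-1\Big)A^\pi(s_t,a_t).$$

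Then $|f|\le b:=\epsilon A_{\max}/(1-\gamma)$. Advantages have mean zero under $\pi$ and vanish in the absorbing state. Thus $\bar f=\mathbb E_{P^\pi}f$ is the surrogate objective in Lemma 1.

Let $S=\sum_{\tau\in D(\pi)}f(\tau)$. For $0\le\lambda b\le1$, the compound Poisson formula and the inequality $e^z-1-z\le z^2$ for $|z|\le1$ give

$$\log\mathbb Ee^{\lambda(S-N\bar f)}=N\,\mathbb E_{P^\pi}[e^{\lambda f}-1-\lambda f]\le N\lambda^2b^2.$$

For $0\le z\le2$, Markov's inequality with $\lambda b=z/2$ yields

$$\Pr(S/N-\bar f>bz)\le e^{-Nz^2/4}.$$

Take $z=2\sqrt{\log(|\Pi|^2/\delta)/N}$ and a union bound over at most $|\Pi|^2$ pairs. On the resulting event, apply Lemma 1 to each $(\pi_k,\pi_{k+1})$. ∎

### A.7 Proof of Lemma 4

Let $f$ be the density equal to $\nu_i$ on $[i,i+1)$. Its mean is $\bar x=\mathbb E_\nu[i]+1/2$, and $\int f^2=\sum_i\nu_i^2$.

On $[0,\infty)$, put $g(x)=(1-x/(3\bar x))_+$. Then $\int fg\ge2/3$ and $\int g^2=\bar x$. The Cauchy–Schwarz inequality gives $\bar x\sum_i\nu_i^2\ge4/9$, and $\mathbb E_\nu[i+1]>\bar x$. ∎

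### A.8 Proof of Theorem 4

We first record the properties of the median path. For $1\le t\le H$ and $z=(\ell,a_0,\ldots,a_{t-1})$, write $P_k(z)=L^{-1}\prod_{i<t}\pi_k(a_i)$.

**Lemma 5.** *The $\pi_k$ in Definition 3 are probability distributions. For $k<K$, we have $\pi_k(a>k)=1/2$, and $\pi_{k+1}$ maximizes the surrogate objective among the $\epsilon$-clipped updates of $\pi_k$. For each $t$,*

$$\sum_z\max_{0\le k\le K}P_k(z)=1+K\kappa_t(\epsilon). \tag{5}$$

*Proof.* An action $a>k$ is raised in each of the first $k$ updates. Hence $\pi_k(a>k)=(1+\epsilon)^k\pi_0(a>k)=1/2$. If $\pi_k$ has total mass one, then $\pi_{k+1}$ has mass $(1+\epsilon)/2+(1-\epsilon)/2=1$.

The policies ignore the state, and $U$ contributes at most $1/2$ to any return. So $Q^{\pi_k}(s,a)$ is strictly increasing in $a$. Choose $\beta$ between $Q^{\pi_k}(s,k)$ and $Q^{\pi_k}(s,k+1)$. Every clipped update $\pi$ satisfies

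$$\sum_a\big(\pi(a\mid s)-\pi_k(a)\big)Q^{\pi_k}(s,a)\le\epsilon\sum_a\pi_k(a)\,|Q^{\pi_k}(s,a)-\beta|,$$

and $\pi_{k+1}$ attains equality at every state. This proves the maximization claim.

Let $n_k=|\{i<t:a_i>k\}|$. Then

$$P_{k+1}(z)/P_k(z)=(1+\epsilon)^{n_k}(1-\epsilon)^{t-n_k}.$$

This ratio is nonincreasing in $k$, so $k\mapsto P_k(z)$ is unimodal. Consequently,

$$\max_kP_k(z)=P_0(z)+\sum_{k=0}^{K-1}\big(P_{k+1}(z)-P_k(z)\big)_+.$$

Under $P_k$, the count $n_k$ has law $\operatorname{Bin}(t,1/2)$. Each positive part therefore sums over $z$ to $\kappa_t(\epsilon)$, which gives (5). ∎

*Proof of Theorem 4.* Draw the values $U(s,a)$ independently and uniformly from $[0,1/(2H)]$. We may let the procedure delay all outputs until it has finished interacting.

Conditional on its observations and private randomness, the value of $U$ at an unobserved pair is still uniform. The procedure reports that reward correctly with probability zero. Its outputs must carry the correct rewards almost surely. Hence, almost surely, every state-action pair in an output batch has been observed.

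A string $z$ with $t$ actions identifies one state-action pair at time $t-1$. It occurs in the $k$th batch with probability $1-(1-P_k(z))^N$, or $1-e^{-NP_k(z)}$ for Poisson batches. Since $P_k(z)\le1/L$, both probabilities are at least $(1-N/L)NP_k(z)$.

Maximize over $k$, sum over $z$, and apply (5). The expected number of distinct pairs observed at time $t-1$ is at least

$$(1-N/L)\,N\big(1+K\kappa_t(\epsilon)\big).$$

An episode observes at most one pair at time $H-1$. Taking $t=H$ gives the first bound on average over $U$.

For the second bound, sum over $t$. Lemma 3 gives $\kappa_t+\kappa_{H-t}\ge\kappa_H$, with $\kappa_0=0$, so $\sum_{t=1}^H\kappa_t\ge H\kappa_H/2$. Each bound holds on average over $U$, and therefore for some $U$. ∎

### A.9 Proof of Theorem 5

Let $Z(\tau)$ be the $\lceil H/2\rceil$th smallest action in $\tau$. Define

$$R=\Big\lceil\frac{17}{\epsilon\sqrt H}\Big\rceil,\qquad E_k=\{\tau:k-R<Z(\tau)\le k+R\}.$$

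Every episode belongs to at most $2R$ of these sets.

By Definition 3 and Lemma 5, $\pi_k(a>k+R)$ is either zero or $\frac12(1+\epsilon)^{-R}$. Similarly, $\pi_k(a\le k-R)$ is either zero or $\frac12(1-\epsilon)^R$. With $y=R\epsilon$, both probabilities are at most $\alpha=1/(2(1+y))$.

If $\tau\notin E_k$, at least half of its actions lie in one of these two tails. Since $y\ge17/\sqrt H$, Chebyshev's inequality gives

$$\Pr\big(\operatorname{Bin}(H,\alpha)\ge H/2\big)\le\frac{\alpha(1-\alpha)}{H(1/2-\alpha)^2}=\frac{1+2y}{Hy^2}\le\frac1{17^2}+\frac2{17}<\frac18.$$

Thus $P^{\pi_k}(E_k)\ge3/4$. The bias condition and the Cauchy–Schwarz inequality now give

$$\frac14\le\Big(\mathbb E\sum_iw_{k,i}\mathbf 1\{\tau_i\in E_k\}\Big)^2\le\frac1N\,\mathbb E\sum_i\mathbf 1\{\tau_i\in E_k\}.$$

Summing over $k$ yields $(K+1)N/4\le2R\,\mathbb En$. The result follows from $R\le18/\min\{1,\epsilon\sqrt H\}$. ∎

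### A.10 Proof of Theorem 6

Let $E$ be the event that all $H$ actions equal $K$, and put $\theta=(1+\epsilon)^{-H}$. For $j\le k$, we have $P^{\pi_j}(E)=\theta^{k-j}P^{\pi_k}(E)>0$.

Let $n_j$ be the expected number of episodes collected at iteration $j$. By Wald's identity, the expected number collected in $E$ through iteration $k$ is $\sum_{j\le k}n_jP^{\pi_j}(E)$. This must be at least $NP^{\pi_k}(E)$, so

$$\sum_{j\le k}\theta^{k-j}n_j\ge N,\qquad k=0,\ldots,K.$$

Multiply the inequalities with $k<K$ by $1-\theta$, and add them to the inequality with $k=K$. The coefficient of each $n_j$ is

$$(1-\theta)\sum_{k=j}^{K-1}\theta^{k-j}+\theta^{K-j}=1.$$

Hence $\sum_jn_j\ge N(1+K(1-\theta))$. ∎
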